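\documentclass{llncs}
\usepackage{amsmath,amssymb,adjustbox}

\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}

\title{Truthful Aggregation over General Metric Spaces: A Random Proposal Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
In aggregation over metric spaces, each of $n$ voters submits an ideal element, and any element of the space may win. Electing a uniformly random submission is strategyproof, and it approximates every $L_p$ objective within a factor of $2$. We prove that this factor is asymptotically optimal in the worst case over metric spaces. For every fixed $1\le p<\infty$ and every $n\ge4$, there is a finite metric space on which every randomized method that is strategyproof in expectation has approximation ratio at least $2-O(\log n/\sqrt n)$. No other assumption is made on the method. The bound also holds on suitable networks, where the case $p=1$ closes, up to lower-order terms, a gap left by Alon, Feldman, Procaccia, and Tennenholtz in 2009. It holds as well for continuous budgeting under a suitable norm. Using Hylland's theorem, we further show that for every $n\ge32$ there is a compact metric space on which no such method is majoritarian, and hence none is Condorcet-consistent.
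\end{abstract}

\section{Introduction}

A community that governs itself online has to make decisions of many kinds, and would like to use one procedure for all of them. Bulteau, Shahaf, Shapiro, and Talmon~\cite{bsst} offer a common language for this purpose. The possible outcomes form a metric space, and each participant submits one element of it, which is both her ballot and her proposal. The submissions are then aggregated by the Condorcet principle, or by minimizing the $L_p$ norm of the distances to them.

These solution concepts presuppose sincere submissions. For some spaces sincerity is free: the median on a line is both optimal for $L_1$ and strategyproof. A procedure meant for all decisions, however, has to work in whichever metric space it is given. Deterministic strategyproof methods are then very poor, as their $L_1$ approximation ratio is linear in the number of voters already on a circle~\cite{sv,afpt}. Lotteries do much better. Electing the proposal of a uniformly random voter, known as \emph{random dictatorship}, is strategyproof in every metric space and loses a factor of at most $2$. Yet this method does not aggregate at all, since it reads one ballot and discards the rest.

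\emph{We show that, in the worst case over metric spaces, no strategyproof method improves on the factor $2$ by more than a term that vanishes with the number of voters.} This was known for $p=\infty$~\cite{afpt}. We prove it for every finite $p$, including the sum of distances. We also show that, with at least $32$ voters, no strategyproof method for all metric spaces can promise victory to a proposal submitted by a majority.

The difficulty lies in the feature that distinguishes the model, namely that voters are also proposers. When the alternatives form a fixed list and utilities are unrestricted, strategyproof lotteries are known to be rigid~\cite{gibbard,hylland}. Here every ballot is itself a possible outcome. A method can therefore reward a voter with a chance of electing her own proposal, and such rewards act much like money.

Our proof has two steps. First, we study two voters who disagree about many options, among which one good compromise is hidden. We show that a strategyproof method can realize the gains of the compromise only to the extent that it pays rewards. Second, we build a metric space in which many pairs of voters bargain over separate issues. A single outcome can give every pair its compromise, but it can reward only one pair. The rewards are thus spread too thinly to matter.

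\subsection{Related Work}

The model, its solution concepts, and the majoritarian axiom are those of Bulteau et al.~\cite{bsst}, who do not analyze incentives. With incentives, the model is facility location without money~\cite{pt}. Moulin~\cite{moulin} characterizes the deterministic strategyproof methods on the line, and Schummer and Vohra~\cite{sv} treat networks. Recent results on deterministic methods include those of Lederer~\cite{lederer} for rankings and of Jia~\cite{jia} for Euclidean spaces.

The closest work is that of Alon et al.~\cite{afpt}. They observe that random dictatorship has ratio $2-2/n$ for the sum of distances on every network, and leave the lower bound open. For the maximum distance they prove a lower bound of $2-o(1)$ on trees. Trees cannot give such a bound for the sum, because a median of a tree is strategyproof and optimal. Meir~\cite{meir} obtains the first lower bounds for the sum, by linear programming; they are smaller than $1.1$. Random dictatorship has been improved upon on cycles~\cite{meir,rd}, and the sum of squared distances has been studied on lines and trees~\cite{fw}.

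Tight bounds are known when the outcome is restricted to a list of candidates that need not contain the voters' locations. The optimal factor is then $3$; see Meir et al.~\cite{mamr} and Feldman et al.~\cite{ffg}. These bounds do not carry over to the present model, where $2$ is achievable.

Several of our tools have earlier sources. Comparing a profile with one in which the voters nearly agree is in the spirit of the random dictatorship theorems~\cite{gibbard,hylland,dps}. Adding incentive constraints along a path of types is standard in mechanism design~\cite{rochet}, as is averaging over relabelings of the options~\cite{fm}. Nissim et al.~\cite{nst} and N\'u\~nez and Pivato~\cite{np} use a small probability of a strictly truthful procedure to pay for an otherwise manipulable one. This is the kind of method that our lower bound has to rule out.

\section{Formal Model}\label{section:model}

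\subsection{Metric Spaces, Voters, and Ideal Elements}

Let $(X,d)$ be a metric space. A \emph{profile} $V=(v_1,\dots,v_n)\in X^n$ lists the \emph{ideal elements} of $n$ voters. A \emph{lottery} is a Borel probability measure on $X$. A voter evaluates a lottery by the expected distance from her ideal element to its outcome. All the spaces that we construct are bounded.

\subsection{Aggregation Methods}

An \emph{aggregation method} $\calR$ maps each profile to a lottery. It may be tailored to $X$ and $n$, treat voters unequally, and elect elements that nobody proposed. We also write $\calR(V)$ for the random outcome.

\mypara{$L_p$ aggregation}
For $1\le p<\infty$, let
\[
\cost_p(x,V)=\Big(\frac1n\sum_{i\in[n]}d(v_i,x)^p\Big)^{1/p},\qquad
\opt_p(V)=\inf_{x\in X}\cost_p(x,V).
\]
For $p=\infty$ the cost is the maximum distance. With this normalization, $\cost_1\le\cost_p$. The \emph{$L_p$-ratio} of $\calR$ is the least $c$ such that $\E\,\cost_p(\calR(V),V)\le c\cdot\opt_p(V)$ for all $V$.

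\mypara{Condorcet aggregation}
An element $x$ is a \emph{Condorcet winner} if, for each $y\ne x$, more voters are strictly closer to $x$ than are strictly closer to $y$. A method is \emph{Condorcet-consistent} if it elects a Condorcet winner with probability one whenever there is one.

\subsection{Axiomatic Properties}

\begin{definition}
A method $\calR$ is \emph{strategyproof} (in expectation) if $\E\,d(v_i,\calR(V))\le\E\,d(v_i,\calR(V'))$ whenever $V'$ differs from $V$ only in the report of voter $i$.
\end{definition}

\begin{definition}
A method is \emph{majoritarian} if it elects $x$ with probability one whenever more than $n/2$ voters report $x$.
\end{definition}

Every Condorcet-consistent method is majoritarian.

\subsection{Overview of the Results}

The benchmark is the following well-known fact (see~\cite{afpt} for $p=1$).

\begin{proposition}\label{proposition:rd}
In every metric space, electing a uniformly random voter's report is strategyproof. Its $L_p$-ratio is at most $2$ for all $1\le p\le\infty$, and at most $2-2/n$ for $p=1$ and $n\ge2$.
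\end{proposition}

\begin{proof}
A report matters only if it is drawn, and then the truth is best. For any $x$, the triangle and Minkowski inequalities give $\cost_p(v_j,V)\le\cost_p(x,V)+d(x,v_j)$. The average of the last term over $j$ is $\cost_1(x,V)\le\cost_p(x,V)$. For $p=1$, sum $d(v_i,v_j)\le d(v_i,x)+d(x,v_j)$ over the pairs with $i\neq j$ only.
\qed\end{proof}

Section~\ref{section:bargaining} proves an inequality for two voters. Section~\ref{section:main} derives from it the main result, Theorem~\ref{theorem:main}, and Section~\ref{section:networks} transfers that result to networks and budgets. Section~\ref{section:majority} treats majorities. Table~\ref{table:results} gives a summary.

\begin{table}[t]
\centering
\caption{Strategyproof randomized aggregation, in the worst case over metric spaces. The exponent $p$ is fixed as $n$ grows.}
\label{table:results}
\adjustbox{max width=\textwidth}{
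\begin{tabular}{l|l|l}
Goal & Achievable in every space & Limit in some space\\ \hline\hline
$L_1$-ratio & $2-2/n$~\cite{afpt} & $2-O(\log n/\sqrt n)$ (Theorem~\ref{theorem:main})\\
$L_p$-ratio, $1<p<\infty$ & $2$ & $2-O(\log n/\sqrt n)$ (Theorem~\ref{theorem:main})\\
$L_\infty$-ratio & $2$ & $2-o(1)$~\cite{afpt}\\ \hline
Majoritarian & for $n=3$~\cite{meir} & impossible for $n\ge32$ (Theorem~\ref{theorem:majority})
\end{tabular}}
\end{table}

\section{Two-Voter Bargaining}\label{section:bargaining}

Two voters choose among a default and $2M+1$ options. The options are divided into a set $P$ of size $M$, a set $Q$ of size $M$, and a single \emph{compromise} $z$. A voter of \emph{type} $(\alpha,\zeta)\in[-1,1]^2$ values the options in $P$ at $\alpha$, those in $Q$ at $-\alpha$, the compromise at $\zeta$, and the default at $0$. A method sees how each voter values each option, but is not told the division. It may also elect further outcomes, called \emph{rewards}, about which we assume little.

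\mypara{Formal model}
The next definition records what we need from this situation. In the application, $y$ is the probability of $P$ minus that of $Q$, while $q$ is the probability of $z$ and $r$ is the probability of a reward. The number $U_\tau(a,b)$ is the expected utility of a voter of type $\tau$ when the two reports are $a$ and $b$. Throughout, $\|\cdot\|$ is the maximum norm.

\begin{definition}\label{definition:scheme}
Let $M\ge1$ be an integer and let $\Theta\subset[-1,1]^2$ be finite. A \emph{bargaining scheme} assigns to each $\sigma\in\Theta^2$ real numbers $y(\sigma)$, $q(\sigma)\ge0$, and $r(\sigma)\ge0$, and for each $\tau=(\alpha,\zeta)\in\Theta$ a number
\[
U_\tau(\sigma)=\alpha\,y(\sigma)+\zeta\,q(\sigma)+e_\tau(\sigma)\ \in\ [-1,2],
\]
such that the following hold for all types in $\Theta$.
\begin{description}
\item[(B1)] $0\le e_\tau(\sigma)\le2r(\sigma)$ and $|e_\tau(\sigma)-e_{\tau'}(\sigma)|\le\|\tau-\tau'\|\,r(\sigma)$.
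\item[(B2)] $U_a(a,b)\ge U_a(a',b)$ and $U_b(a,b)\ge U_b(a,b')$.
\item[(B3)] $q(a,b)\le1/M$ if $a$ and $b$ both lie on the line $\zeta=\alpha$, or both lie on the line $\zeta=-\alpha$.
\end{description}
\end{definition}

Condition (B2) is strategyproofness. Condition (B3) says that the compromise is rarely found when it looks exactly like $M$ other options.

We now fix the types. Let $\ell\ge1$ be an integer, and put $\eta=2^{-\ell}$, $N=2M/\eta$, and $\Gamma=\{\eta,2\eta,4\eta,\dots,1\}$. The pair of main interest is
\[
a^*=(1,1-\eta),\qquad b^*=(-1,1-\eta).
\]
These two voters have opposite views on $P$ and $Q$, and both find $z$ almost as good as their best option. For $\gamma\in\Gamma$ and $j=0,\dots,N$, define
\begin{equation}\label{eq:path}
\begin{gathered}
a=(1,1-\gamma),\qquad a'=(1,1-2\gamma),\qquad \Lambda=\frac{2+\gamma-\eta}{2\gamma},\\
h=\frac{\Lambda-1/2}{N},\qquad \lambda_j=\frac12+jh,\qquad b_j=a+\frac{b^*-a}{2\lambda_j}.
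\end{gathered}
\end{equation}
We have $1\le\Lambda\le3/(2\eta)$, so $0<h\le1/M$. The types $b_j$ lie on the segment from $b^*$ to $a$. They start at $b_0=b^*$. Since $b^*-a=(-2,\gamma-\eta)$ and $\gamma-\eta=2\gamma\Lambda-2$, they end at
\[
b_N=(1-1/\Lambda,\ 1-1/\Lambda),
\]
which is on the line $\zeta=\alpha$. Let $\Theta$ consist of $(1,1)$, the types $a,a',b_0,\dots,b_N$ for all $\gamma\in\Gamma$, and the mirror images of all these under $(\alpha,\zeta)\mapsto(-\alpha,\zeta)$. This is a finite set of rational points.

Our inequalities hold up to terms that measure the use of rewards. We write $\err[w]$ for any expression
\[
\sum_{\sigma\in\Theta^2}\omega(\sigma)\,r(\sigma)\qquad\text{with }\omega\ge0\text{ and }\sum_\sigma\omega(\sigma)\le w,
\]
\emph{where the coefficients $\omega$ do not depend on the scheme}.

\medskip
First, valuing the compromise more cannot make it much less likely.

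\begin{lemma}\label{lemma:monotone}
If $\sigma^+\in\Theta^2$ arises from $\sigma\in\Theta^2$ by raising the coordinate $\zeta$ of one voter, then $q(\sigma)\le q(\sigma^+)+\err[2]$.
\end{lemma}

\begin{proof}
Let her types be $\tau$ and $\tau^+=\tau+(0,s)$, where $s>0$. Adding the two instances of (B2) gives
\[
U_{\tau^+}(\sigma)-U_\tau(\sigma)\le U_{\tau^+}(\sigma^+)-U_\tau(\sigma^+).
\]
By (B1), the left side is at least $s(q(\sigma)-r(\sigma))$, and the right side is at most $s(q(\sigma^+)+r(\sigma^+))$.
\qed\end{proof}

The next lemma is the core of the paper. It says that the second voter gains almost nothing when the first becomes more willing to compromise. The idea is that this gain, suitably rescaled, can only grow as the second voter's type moves towards the first voter's. At the end of the path $z$ is no better than $M$ other options for either voter, and there the gain must be small.

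\begin{lemma}\label{lemma:externality}
For $\gamma\in\Gamma$ and $a,a'$ as in~\eqref{eq:path},
\[
U_{b^*}(a,b^*)\le U_{b^*}(a',b^*)+\frac{10}{M}+\err\big[20+8\ln(3/\eta)\big].
\]
\end{lemma}

\begin{proof}
Define the rescaled gain
\[
\Phi_j=\lambda_j\big(U_{b_j}(a,b_j)-U_{b_j}(a',b_j)\big).
\]
Our task is to bound $2\Phi_0$.

We first compare $\Phi_0$ with $\Phi_N$. By~\eqref{eq:path}, we have $\lambda_{j+1}b_{j+1}=\lambda_jb_j+ha$ and $\lambda_{j+1}=\lambda_j+h$. Hence, at any $\sigma$, the terms in $y$ and $q$ cancel in
\[
\lambda_{j+1}U_{b_{j+1}}-\lambda_jU_{b_j}-hU_a
=\lambda_j(e_{b_{j+1}}-e_{b_j})+h(e_{b_{j+1}}-e_a).
\]
As $\|b^*-a\|=2$, we have $\|b_{j+1}-b_j\|=h/(\lambda_j\lambda_{j+1})$ and $\|b_{j+1}-a\|=1/\lambda_{j+1}$. So (B1) gives
\begin{equation}\label{eq:linear}
\big|\lambda_{j+1}U_{b_{j+1}}(\sigma)-\lambda_jU_{b_j}(\sigma)-hU_a(\sigma)\big|\le\kappa_j\,r(\sigma),
\qquad\kappa_j:=\frac{2h}{\lambda_{j+1}}.
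\end{equation}
Apply (B2) for the second voter, followed by~\eqref{eq:linear}, in two ways:
\begin{align*}
\lambda_{j+1}U_{b_{j+1}}(a,b_{j+1})&\ge\lambda_{j+1}U_{b_{j+1}}(a,b_j)\\
&\ge\lambda_jU_{b_j}(a,b_j)+hU_a(a,b_j)-\kappa_jr(a,b_j),\\
\lambda_jU_{b_j}(a',b_j)&\ge\lambda_jU_{b_j}(a',b_{j+1})\\
&\ge\lambda_{j+1}U_{b_{j+1}}(a',b_{j+1})-hU_a(a',b_{j+1})-\kappa_jr(a',b_{j+1}).
\end{align*}
By (B2) for the first voter, $U_a(a,b_j)\ge U_a(a',b_j)$. Adding the two inequalities therefore yields
\[
\Phi_{j+1}-\Phi_j\ge h\big(U_a(a',b_j)-U_a(a',b_{j+1})\big)-\kappa_j\big(r(a,b_j)+r(a',b_{j+1})\big).
\]
Sum over $j<N$. The first terms on the right telescope to at least $-3h\ge-3/M$, because utilities lie in $[-1,2]$. Also $\sum_j\kappa_j\le2\int_{1/2}^{\Lambda}d\lambda/\lambda\le2\ln(3/\eta)$. Thus
\begin{equation}\label{eq:start}
\Phi_0\le\Phi_N+3/M+\err[4\ln(3/\eta)].
\end{equation}

We now bound $\Phi_N$. Let $\sigma=(a,b_N)$ and $\sigma'=(a',b_N)$, and write $\Delta F=F(\sigma)-F(\sigma')$ for any function $F$. By (B2), $\Delta U_{a'}\le0$. The vector $\Lambda(b_N-a')=(-1,\,1+\gamma-\eta)$ has norm at most $2$, so (B1) gives
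\[
\Phi_N\le\Lambda(\Delta U_{b_N}-\Delta U_{a'})\le-\Delta y+(1+\gamma-\eta)\Delta q+2r(\sigma)+2r(\sigma').
\]
By (B2) again, $\Delta U_a\ge0$, which with (B1) gives $-\Delta y\le(1-\gamma)\Delta q+2r(\sigma)$. Hence
\[
\Phi_N\le(2-\eta)\Delta q+\err[6]\le2q(\sigma)+\err[6].
\]
Raise the first voter's type from $a$ to $(1,1)$. Both types are then on the line $\zeta=\alpha$, so Lemma~\ref{lemma:monotone} and (B3) give $q(\sigma)\le1/M+\err[2]$. Therefore $\Phi_N\le2/M+\err[10]$, and the claim follows from~\eqref{eq:start}.
\qed\end{proof}

At $(a^*,b^*)$, the compromise would give the two voters a total utility of $2-2\eta$. Without rewards, almost none of it can be realized.

\begin{proposition}\label{proposition:bargaining}
There is an absolute constant $C$ with the following property. For all $\ell,M\ge1$ there is a probability distribution $\nu$ on $\Theta^2$ such that every bargaining scheme satisfies
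\[
U_{a^*}(a^*,b^*)+U_{b^*}(a^*,b^*)\le\frac{C\ell}{M}+C\ell^2\,\E_{\sigma\sim\nu}\,r(\sigma).
\]
\end{proposition}

\begin{proof}
Let $a^\circ=(1,-1)$ and $b^\circ=(-1,-1)$. Summing Lemma~\ref{lemma:externality} over the $\ell+1$ values of $\gamma$ gives
\[
U_{b^*}(a^*,b^*)\le U_{b^*}(a^\circ,b^*)+O(\ell/M)+\err[O(\ell^2)].
\]
By (B1) and then (B2),
\begin{align*}
U_{b^*}(a^\circ,b^*)&\le U_{b^\circ}(a^\circ,b^*)+2q(a^\circ,b^*)+\err[2]\\
&\le U_{b^\circ}(a^\circ,b^\circ)+2q(a^\circ,b^*)+\err[2].
\end{align*}
Raising $b^*$ to $(-1,1)$ puts both types on the line $\zeta=-\alpha$. So $q(a^\circ,b^*)\le1/M+\err[2]$, by Lemma~\ref{lemma:monotone} and (B3). Altogether,
\begin{equation}\label{eq:second}
U_{b^*}(a^*,b^*)\le U_{b^\circ}(a^\circ,b^\circ)+O(\ell/M)+\err[O(\ell^2)].
\end{equation}
Exchanging the two voters, mirroring all types, and negating $y$ turns a bargaining scheme into another one. Applying~\eqref{eq:second} to that scheme gives
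\begin{equation}\label{eq:first}
U_{a^*}(a^*,b^*)\le U_{a^\circ}(a^\circ,b^\circ)+O(\ell/M)+\err[O(\ell^2)].
\end{equation}
At $(a^\circ,b^\circ)$ we have $U_{a^\circ}+U_{b^\circ}=-2q+e_{a^\circ}+e_{b^\circ}\le4r$. Thus the sum of the right sides of~\eqref{eq:second} and~\eqref{eq:first} is at most $O(\ell/M)+\err[O(\ell^2)]$. Let $\nu$ be the coefficients of this last error term, normalized to sum to one.
\qed\end{proof}

\section{Multi-Issue Elections}\label{section:main}

We now let many pairs of voters bargain at once, each pair over its own issue.

\mypara{Formal model}
Given $n\ge4$, let $G=\lfloor n/2\rfloor$ be the number of issues. Take $M=n$ and $\ell=\lceil\log_2n\rceil$, and let $\Theta$ and $\nu$ be as in Section~\ref{section:bargaining}. Each issue has the options $A=[2M+1]$ and the default $0$. A \emph{labeling} $L=(P,Q,z)$ is a partition of $A$ into two sets $P,Q$ of size $M$ and one option $z$. For $\tau=(\alpha,\zeta)$, the \emph{valuation} $w^L_\tau:A\cup\{0\}\to[-1,1]$ equals $\alpha$ on $P$, $-\alpha$ on $Q$, $\zeta$ at $z$, and $0$ at the default. Let $W$ be the set of all $w^L_\tau$, over all labelings $L$ and all $\tau\in\Theta$.

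The space $X_n$ has two kinds of elements. A \emph{position} $(g,w)\in[G]\times W$ consists of an issue and a valuation. A \emph{package} $x\in(A\cup\{0\})^G$ decides all the issues. The distances between distinct elements are
\begin{align*}
d\big((g,w),x\big)&=2-w(x_g), & d\big((g,w),(g,w')\big)&=\|w-w'\|,\\
d(x,x')&=2, & d\big((g,w),(g',w')\big)&=2\quad\text{for }g\ne g'.
\end{align*}
Elements of both kinds may be reported and may be elected.

\begin{lemma}
$(X_n,d)$ is a finite metric space with rational distances and diameter at most $3$.
\end{lemma}

\begin{proof}
Only the triangle inequality needs checking. Elements of the same kind are at distance at most $2$, and the inequality is immediate for three such elements. Any other triangle has two elements $s,s'$ of one kind and an element $t$ of the other. Both $d(s,t)$ and $d(s',t)$ lie in $[1,3]$, so their sum is at least $2\ge d(s,s')$, and their difference is at most $2$. If $d(s,s')<2$, then $s=(g,w)$ and $s'=(g,w')$, and the difference is $|w(t_g)-w'(t_g)|\le d(s,s')$.
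\qed\end{proof}

\begin{theorem}\label{theorem:main}
For every $1\le p<\infty$ there is a constant $C_p>0$ with the following property. For every $n\ge4$ and every strategyproof method $\calR$ for $n$ voters on $X_n$, there is a profile $V$ with $\opt_p(V)>0$ and
\[
\E\,\cost_1(\calR(V),V)\ \ge\ \Big(2-C_p\frac{\ln n}{\sqrt n}\Big)\,\opt_p(V).
\]
In particular, the $L_p$-ratio of $\calR$ is at least $2-C_p\ln n/\sqrt n$.
\end{theorem}

\begin{proof}
Let $\rho=\ln n/\sqrt n<1$. Let $\mu$ be the distribution on $\Theta^2$ that returns $(a^*,b^*)$ with probability $1-\rho$, and otherwise draws from $\nu$. We draw a profile $V$ as follows. Independently for each issue $g$, draw a uniform labeling $L_g$ and, independently of it, a pair $(a_g,b_g)\sim\mu$. Voters $2g-1$ and $2g$ report
\[
\big(g,w^{L_g}_{a_g}\big)\qquad\text{and}\qquad\big(g,w^{L_g}_{b_g}\big).
\]
If $n$ is odd, the last voter reports the package $(0,\dots,0)$. Since $G\ge2$, every such profile has $\opt_p(V)>0$.

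\smallskip\noindent\emph{The induced bargaining scheme.}
For $\sigma\in\Theta^2$, consider the following experiment. Choose an issue $g$ uniformly, draw the profile as above except that $(a_g,b_g)$ is set to $\sigma$, and run $\calR$. Let $o$ be the outcome, and write $L_g=(P,Q,z)$. Define
\begin{align*}
y(\sigma)&=\Pr[o\text{ is a package},\ o_g\in P]-\Pr[o\text{ is a package},\ o_g\in Q],\\
q(\sigma)&=\Pr[o\text{ is a package},\ o_g=z],\\
r(\sigma)&=\Pr[o\in\{g\}\times W],\\
U_\tau(\sigma)&=\E\big[2-d\big((g,w^{L_g}_\tau),o\big)\big].
\end{align*}
We check Definition~\ref{definition:scheme}. Clearly $U_\tau(\sigma)\in[-1,2]$. For $\tau=(\alpha,\zeta)$, packages contribute exactly $\alpha y(\sigma)+\zeta q(\sigma)$ to $U_\tau(\sigma)$. Positions on other issues contribute nothing. The remainder $e_\tau(\sigma)$ comes from the outcomes $(g,w)$, whose utility is $2-\|w^{L_g}_\tau-w\|$. This utility lies in $[0,2]$ and is $1$-Lipschitz in $\tau$, which gives (B1).

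For (B2), fix $g$, $L_g$, and the reports of the other voters, apply the strategyproofness of $\calR$ to voter $2g-1$ or $2g$, and then average.

For (B3), suppose that both types in $\sigma$ satisfy $\zeta=\alpha$. The profile then depends on $L_g$ only through $Q$. Conditioned on $g$, $Q$, the profile, and $o$, the option $z$ is uniform in $A\setminus Q$. Hence $q(\sigma)\le1/(M+1)$. The case $\zeta=-\alpha$ is the same, with $P$ in place of $Q$.

\smallskip\noindent\emph{Rewards are rare.}
Now draw $\sigma$ itself from $\mu$. The profile in the experiment is then distributed as $V$ and is independent of $g$, and so the outcome is independent of $g$. An outcome belongs to $\{g\}\times W$ for at most one $g$. Therefore $\E_\mu\,r\le1/G$. Since $\mu\ge\rho\nu$, it follows that $\E_\nu\,r\le1/(\rho G)$.

\smallskip\noindent\emph{The cost of the method.}
By the same independence, the expected average utility of the paired voters can be read from the scheme. Utilities are at most $2$, so Proposition~\ref{proposition:bargaining} gives
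\begin{align*}
\E\Big[\frac1{2G}\sum_{i\le2G}\big(2-d(v_i,\calR(V))\big)\Big]
&=\frac12\,\E_{(a,b)\sim\mu}\big[U_a(a,b)+U_b(a,b)\big]\\
&\le\frac{C\ell}{2n}+\frac{C\ell^2}{2\rho G}+2\rho\ =\ O(\rho).
\end{align*}
As $2G\ge n-1$, we obtain $\E\,\cost_1(\calR(V),V)\ge2-O(\rho)$, where the expectation is over both $V$ and the lottery.

\smallskip\noindent\emph{The optimal cost.}
Consider the package that chooses the compromise of $L_g$ on each issue with $(a_g,b_g)=(a^*,b^*)$, and the default on the other issues. The voters of the former issues are at distance $1+\eta\le1+1/n$ from it. All other voters are at distance at most $2$, and their expected fraction is at most $\rho+1/n$. By Jensen's inequality,
\[
\E\,\opt_p(V)\le\big((1+1/n)^p+2^p(\rho+1/n)\big)^{1/p}=1+O(\rho),
\]
with a constant that depends on $p$.

For a suitable $C_p$, the inequality of the theorem thus holds in expectation over $V$. Hence it holds for some profile in the support.
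\qed\end{proof}

\begin{remark}
A single countable space serves for all $n$. Take the positive integers as issues and as options, all finitely supported rational valuations with values in $[-1,1]$ that vanish at the default, and all packages with finitely many non-default entries. With the same distance formulas and the same random profile, the proof is unchanged.
\end{remark}

\section{Networks and Continuous Budgeting}\label{section:networks}

Enlarging a space gives a method more outcomes, so lower bounds do not automatically pass to larger spaces. Theorem~\ref{theorem:main} does pass to spaces whose new elements behave like lotteries over the old ones.

\mypara{Networks}
A connected graph with edge lengths defines two shortest-path spaces. The \emph{discrete} network consists of its vertices. The \emph{continuous} network, which is the model of~\cite{sv,afpt}, also contains the points along its edges.

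\begin{corollary}
For every $1\le p<\infty$ and $n\ge4$, there is a finite connected graph with unit edge lengths such that every strategyproof method for $n$ voters, on its discrete or its continuous network, has $L_p$-ratio at least $2-2C_p\ln n/\sqrt n$.
\end{corollary}

\begin{proof}
For $k\ge1$, let $H_k$ have the vertex set $(X_n)^k$. Join two tuples if they differ in exactly one coordinate, and give that edge length $d(s,s')/k$, where $s$ and $s'$ are the differing entries. The distance between two tuples is then the average of their coordinate distances. Identify $s\in X_n$ with $(s,\dots,s)$; this embeds $X_n$ isometrically. The lengths are rational, so we may subdivide all edges into pieces of one common length. Rescaling that length to one affects neither strategyproofness nor ratios, so we keep the original scale in the proof.

Given a point of the network, round it to a nearest tuple and return a uniformly random coordinate of that tuple. The rounding moves the point by at most $3/(2k)$. For each $s\in X_n$, the whole operation therefore changes the expected distance from $s$ by at most $3/(2k)$.

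Let $c=2-2C_p\ln n/\sqrt n$; we may assume $c>0$. Suppose that for every $k$ one of the two networks has a strategyproof method with $L_p$-ratio at most $c$. Restrict it to profiles in $X_n$ and apply the above operation to its outcome. This gives a method $\calR_k$ on $X_n$ under which a misreport gains at most $3/k$, and
\[
\E\,\cost_1(\calR_k(V),V)\le c\cdot\opt_p(V)+\frac3{2k}\qquad\text{for all }V,
\]
where $\opt_p$ is taken in $X_n$. The methods on $X_n$ form a finite product of simplices, so a subsequence of $(\calR_k)$ converges. Its limit is strategyproof and satisfies the last inequality without the additive term. This contradicts Theorem~\ref{theorem:main}.
\qed\end{proof}

\mypara{Continuous budgeting}
A \emph{budget} divides one unit of money among finitely many projects. Given a metric on the projects, the \emph{transportation distance} between two budgets is the least cost of turning one into the other, where moving money costs the amount times the distance moved. This metric is induced by a norm. It treats a shift between similar projects as a small change.

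\begin{corollary}
For every $1\le p<\infty$ and $n\ge4$, there is a finite metric space of projects such that, under the transportation distance, every strategyproof budgeting method for $n$ voters has $L_p$-ratio at least $2-C_p\ln n/\sqrt n$.
\end{corollary}

\begin{proof}
Let the projects be $X_n$, and identify $s\in X_n$ with the budget that spends everything on $s$. Its distance to a budget $B$ is $\sum_tB(t)\,d(s,t)$. Restrict a budgeting method to such reports, and replace its outcome $B$ by a project drawn according to $B$. All expected distances from elements of $X_n$ are preserved, so the result is a strategyproof method on $X_n$ with the same expected $\cost_1$. The optimum over budgets is at most the optimum over $X_n$. Now apply Theorem~\ref{theorem:main}.
\qed\end{proof}

\section{Majoritarian and Condorcet Aggregation}\label{section:majority}

One might hope for a strategyproof method that at least respects majorities. For three voters there is one in every metric space: Meir~\cite{meir} elects each report with probability proportional to the distance between the other two. We show that this does not extend to larger electorates. Once more the task is to eliminate rewards, after which a classical theorem applies.

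For a finite set $K$, let $\mathcal C$ be the set of cost vectors $c\in[0,1]^K$ with maximum $1$ and with exactly one zero entry. That entry is called the \emph{favorite} of $c$.

\begin{theorem}[Hylland~\cite{hylland}; see Dutta, Peters, and Sen~\cite{dps}]\label{theorem:hylland}
Let $|K|\ge3$, let $I$ be a finite set of at least two voters, and let $F$ map $\mathcal C^I$ to lotteries over $K$. Suppose that no voter can lower her expected cost by misreporting, and that $F$ elects $k$ with probability one whenever $k$ is everybody's favorite. Then there are fixed nonnegative weights on $I$, summing to one, such that $F$ always elects each $k$ with probability equal to the total weight of the voters whose favorite is $k$.
\end{theorem}

\mypara{Formal model}
The space $Y_n$ consists of three alternatives $K=\{k_1,k_2,k_3\}$ at mutual distance $1$, and of all pairs $(i,c)$ with $i\in[n]$ and $c\in[0,1]^K$. For $k\in K$ and $i\neq j$, set
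\[
d\big((i,c),k\big)=1+c(k),\quad d\big((i,c),(i,c')\big)=\|c-c'\|,\quad d\big((i,c),(j,c')\big)=2.
\]
The triangle inequality is checked as for $X_n$, now using $|c(k)-c(k')|\le1$. The space is compact.

For a lottery on $Y_n$, let $\pi\in[0,1]^K$ list the probabilities of the alternatives. Let $\beta_i$ be the probability of $\{i\}\times[0,1]^K$, and let $\beta=\sum_i\beta_i$. The expected distance $D$ from $(i,c)$ to the outcome satisfies
\begin{equation}\label{eq:sandwich}
1+c\cdot\pi+\beta-2\beta_i\ \le\ D\ \le\ 1+c\cdot\pi+\beta.
\end{equation}
Put $m=\lfloor n/2\rfloor+3$.

\begin{lemma}\label{lemma:force}
Let $\calR$ be strategyproof and majoritarian on $Y_n$. Consider a profile and a set $S$ of $m$ voters such that each $i\in S$ reports an element $(i,c_i)$. The other reports are arbitrary.
\begin{enumerate}
\item If there is $k\in K$ such that each $c_i$ vanishes at $k$ and only there, then $k$ is elected with probability one.
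\item If $\|c_i\|\le\delta$ for all $i\in S$, then $\beta\le3^m\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the second item, let $k\in K$ be arbitrary. For $T\subseteq S$, change the reports of the voters in $S\setminus T$ to $k$, and let $\pi^T$ and $\beta^T$ refer to the resulting lottery. If $|T|\le2$, then more than $n/2$ voters report $k$, so $k$ is elected with probability one.

Let $|T|\ge3$. No voter $i\in T$ gains by reporting $k$. Apply~\eqref{eq:sandwich} to both sides of this condition and sum over $i\in T$:
\begin{equation}\label{eq:sum}
\sum_{i\in T}c_i\cdot\pi^T+(|T|-2)\beta^T\le\sum_{i\in T}\big(c_i\cdot\pi^{T\setminus\{i\}}+\beta^{T\setminus\{i\}}\big).
\end{equation}
For the first item, we show by induction on $|T|$ that $k$ is elected with probability one. By the induction hypothesis the right side of~\eqref{eq:sum} is zero. Hence $\beta^T=0$, and $\pi^T$ vanishes outside $k$.

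For the second item,~\eqref{eq:sum} and $|T|/(|T|-2)\le3$ give $\beta^T\le3\delta+3\max_{i\in T}\beta^{T\setminus\{i\}}$. By induction, $\beta^T+\frac32\delta\le\frac32\delta\cdot3^{|T|-2}$ whenever $|T|\ge2$. In both cases, take $T=S$.
\qed\end{proof}

\begin{theorem}\label{theorem:majority}
For every $n\ge32$, no strategyproof method for $n$ voters on $Y_n$ is majoritarian. In particular, none is Condorcet-consistent.
\end{theorem}

\begin{proof}
Suppose that $\calR$ is strategyproof and majoritarian. As $m\ge19$, we can split the first $m$ voters into sets $S_1,S_2,S_3$ with $|S_1|\ge7$ and $|S_2|=|S_3|=6$. Let $I$ consist of the remaining voters, and note that $|I|+6=n-m+6\ge m$.

Fix $0<\delta\le1$. Each voter $i\in S_t$ reports $(i,c_i)$, where $c_i$ is $0$ at $k_t$ and $\delta$ at the other two alternatives. For $\mathbf c=(c_i)_{i\in I}\in\mathcal C^I$, let each $i\in I$ report $(i,c_i)$, and let $F^\delta(\mathbf c)\in[0,1]^K$ be the resulting vector $\pi$.

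By the second item of Lemma~\ref{lemma:force}, $\beta\le3^m\delta$ at all these profiles. So the entries of $F^\delta(\mathbf c)$ sum to a number in $[1-3^m\delta,1]$. Moreover, if $\mathbf c'$ differs from $\mathbf c$ only at $i$, then strategyproofness and~\eqref{eq:sandwich} give
\[
c_i\cdot F^\delta(\mathbf c)\le c_i\cdot F^\delta(\mathbf c')+2\cdot3^m\delta.
\]
By Tychonoff's theorem, the maps $F^{1},F^{1/2},F^{1/3},\dots$ have a cluster point $F$ in the topology of pointwise convergence. Each of the above conditions involves finitely many coordinates and has an error that tends to zero. Hence $F$ returns lotteries over $K$, and no voter in $I$ gains by misreporting.

If all voters in $I$ have the favorite $k_t$, then together with $S_t$ they number at least $m$. By the first item of Lemma~\ref{lemma:force}, every $F^\delta$ elects $k_t$ with probability one, and so does $F$. Thus Theorem~\ref{theorem:hylland} applies to $F$. Let $i$ be a voter of positive weight. Give her the favorite $k_2$, and give all other voters in $I$ the favorite $k_1$. Then $F$ elects $k_2$ with positive probability. But $|S_1|+|I|-1\ge m$, so Lemma~\ref{lemma:force} shows that $F$ elects $k_1$ with probability one, a contradiction.
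\qed\end{proof}

\section{Discussion}

Together with the known bound for $p=\infty$, Theorem~\ref{theorem:main} determines the asymptotic worst-case price of strategyproofness for each $L_p$ solution concept. The price is a factor of $2$, and a random proposal attains it. We close with some questions that remain open.

\subsection{Particular Settings}
Our spaces are built to be hard. The results imply that a strategyproof method with ratio $2-\varepsilon$, for a fixed $\varepsilon>0$ and all $n$, must rely on properties of the particular metric. They do not determine the best ratio for rankings under the swap distance, or for texts under the edit distance. Embedding $X_n$ into these spaces would not suffice, as a method could elect elements outside the image.

\subsection{Small Electorates}
For $p=1$, the optimal worst-case ratio lies between $2-O(\log n/\sqrt n)$ and $2-2/n$. The square root comes from balancing two losses in our proof: the auxiliary pairs drawn from $\nu$ must be too frequent to be rewarded generously, yet too rare to affect the costs. We do not know whether a method can exploit this. We also do not know the least number of voters for which strategyproofness and majoritarity conflict.

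\subsection{Sybil Resilience}
Theorem~\ref{theorem:majority} concerns simple majorities. Protection against a few fake identities asks for less, namely that a proposal wins whenever all but a small fraction of the voters submit it. We do not know whether a strategyproof method can offer this guarantee in every metric space.

\begin{thebibliography}{99}

\bibitem{afpt} Alon, N., Feldman, M., Procaccia, A.D., Tennenholtz, M.: Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049 (2009)

\bibitem{bsst} Bulteau, L., Shahaf, G., Shapiro, E., Talmon, N.: Aggregation over metric spaces: Proposing and voting in elections, budgeting, and legislation. Journal of Artificial Intelligence Research 70 (2021). arXiv:1806.06277

\bibitem{dps} Dutta, B., Peters, H., Sen, A.: Strategy-proof cardinal decision schemes. Social Choice and Welfare 28, 163--179 (2007). Erratum in volume 30 (2008)

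\bibitem{ffg} Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: Proceedings of EC (2016). arXiv:1512.05868

\bibitem{fw} Feldman, M., Wilf, Y.: Strategyproof facility location and the least squares objective. In: Proceedings of EC (2013)

\bibitem{fm} Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. In: Proceedings of WINE (2014)

\bibitem{gibbard} Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45, 665--681 (1977)

\bibitem{hylland} Hylland, A.: Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, University of Oslo (1980)

\bibitem{jia} Jia, J.: Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394 (2026)

\bibitem{lederer} Lederer, P.: The impossibility of strategyproof rank aggregation. arXiv:2602.06582 (2026). Preliminary version with M. Eberl in Proceedings of AAMAS (2026)

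\bibitem{meir} Meir, R.: Strategyproof facility location for three agents on a circle. In: Proceedings of SAGT (2019)

\bibitem{mamr} Meir, R., Almagor, S., Michaely, A., Rosenschein, J.S.: Tight bounds for strategyproof classification. In: Proceedings of AAMAS (2011)

\bibitem{moulin} Moulin, H.: On strategy-proofness and single peakedness. Public Choice 35, 437--455 (1980)

\bibitem{nst} Nissim, K., Smorodinsky, R., Tennenholtz, M.: Approximately optimal mechanism design via differential privacy. In: Proceedings of ITCS (2012)

\bibitem{np} N\'u\~nez, M., Pivato, M.: Truth-revealing voting rules for large populations. Games and Economic Behavior 113 (2019)

\bibitem{pt} Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. In: Proceedings of EC (2009)

\bibitem{rochet} Rochet, J.-C.: A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics 16, 191--200 (1987)

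\bibitem{rd} Rogowski, K., Dziubi\'nski, M.: Improved approximation ratio for strategyproof facility location on a cycle. In: Proceedings of IJCAI (2025)

\bibitem{sv} Schummer, J., Vohra, R.V.: Strategy-proof location on a network. Journal of Economic Theory 104, 405--428 (2002)

\end{thebibliography}

\end{document}
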